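# The Communication Cost of Trace-Norm Constrained Multinomial Logistic Regression in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits $N$ workers must exchange so that a master can output an $\varepsilon$-optimal multinomial logistic classifier of trace norm at most $\mu$. We assume features in the unit ball of $\mathbb R^d$, $\mu\ge1$, small $\varepsilon$ and shared randomness, and take the worst case over at most $d$ classes. For $d\ge\mu^{10}\varepsilon^{-6}$, the answer is
$$d\cdot\min\{N(\mu^2/\varepsilon)^{1/3},\ \mu\sqrt N/\varepsilon,\ \mu^2/\varepsilon^2\}$$
up to a factor $O(\log(\mu/\varepsilon))$. The lower bound holds for arbitrary interactive protocols, and the upper bound uses two rounds. When $\mu,N\le1/\varepsilon$, we determine the cost up to a constant factor. For fixed $\mu$ and $N$, the $\varepsilon^{-2}$ in the communication guarantee of the distributed Frank-Wolfe algorithm DFW-Trace can thus be lowered to $\varepsilon^{-1/3}\log(1/\varepsilon)$ in this regime, and no further.

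## 1 Introduction

A trace norm constraint is a standard way to make many classes share a low-dimensional representation. Given features $x_i\in\mathbb R^d$ and labels $y_i\in\{1,\dots,m\}$, one solves
$$\min_{W\in\mathbb R^{d\times m},\ \|W\|_*\le\mu}F(W)=\frac1n\sum_{i=1}^n\ell(W^\top x_i,y_i),\qquad \ell(z,y)=\log\sum_le^{z_l}-z_y.\tag{1}$$
Throughout, $\|x_i\|\le1$, $\mu\ge1$, and the accuracy $\varepsilon$ is below a small absolute constant.

When the data are split among $N$ workers, communication becomes a bottleneck. Zheng, Bellet and Gallinari (2017) addressed it with DFW-Trace, a Frank-Wolfe algorithm that finds each update by a distributed power method. Problem (1) is the task in their largest experiment. For fixed $\mu$, and without spectral assumptions, their analysis gives accuracy $\varepsilon$ after $O(N\varepsilon^{-2}\log m)$ vectors of length $d+m$ have been exchanged.

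This paper asks how far that cost can be reduced by any method. In high dimension, the answer is governed by
$$\Phi=\min\Big\{N\Big(\frac{\mu^2}{\varepsilon}\Big)^{1/3},\ \frac{\mu\sqrt N}{\varepsilon},\ \frac{\mu^2}{\varepsilon^2}\Big\}.\tag{2}$$
It grows linearly in $N$ up to $N=\mu^{2/3}\varepsilon^{-4/3}$, then like $\sqrt N$ up to $N=\mu^2/\varepsilon^2$, and is constant afterwards.

We make three contributions. First, we give a two-round protocol with shared randomness that uses $O(d\,\Phi\log(\mu/\varepsilon))$ bits, plus a term independent of $d$, $n$ and $N$. Second, we show that once $d$ exceeds a constant multiple of $\Phi$, every protocol needs $\Omega(d\,\Phi)$ bits for some number of classes. For $d\ge\mu^{10}\varepsilon^{-6}$ and $m\le d$, these bounds match up to the logarithm, and up to a constant if $\mu,N\le1/\varepsilon$. Third, we show that the second round is needed: with one round, two workers must send $\Omega(d/\varepsilon)$ bits in the worst case when $d$ exceeds a constant multiple of $1/\varepsilon$.

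Section 2 fixes the model and recalls some tools. Section 3 presents the protocol and the lower bounds, and Section 4 discusses related work. Full proofs are in the appendices.

## 2 Background

### 2.1 The Learning Problem

A matrix is *feasible* if $\|W\|_*\le\mu$. It is *$\varepsilon$-optimal* if it is feasible and $F(W)$ is within $\varepsilon$ of the minimum in (1). The gradient of $\ell(\cdot,y)$ is $p-e_y$, where $p$ is the softmax vector, and its Hessian lies between $0$ and $I$. In particular, $F$ is $\sqrt2$-Lipschitz in trace norm.

We write $\|\cdot\|$ for the Euclidean and spectral norms. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### 2.2 Communication Model

The data are partitioned arbitrarily among the workers, and the master holds none. The local sample sizes are public, randomness is shared, and local computation is free. The transcript so far determines who speaks next and where each message ends. In a *round*, the master may send messages and the workers then reply simultaneously.

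On every dataset, the master must output an $\varepsilon$-optimal matrix with probability at least $2/3$. The cost is the worst-case total number of bits. Let $\mathsf B(N,d,\mu,\varepsilon)$ be the least cost, in the worst case over $m\le d$ and the local sample sizes. Our lower bounds count only the workers' bits, and hold even if every message is public.

### 2.3 Tools

We use the following known results.

**(T1) Gaussian matrices** (Davidson and Szarek, 2001). An $a\times b$ standard Gaussian matrix with $a\ge b$ has all singular values in $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$.

**(T2) Vector contraction** (Maurer, 2016). Suppose that $\psi_i(w)-\psi_i(w')\le\|\phi_i(w)-\phi_i(w')\|$ on a countable set. Then
$$\mathbb E\sup_w\sum_i\epsilon_i\psi_i(w)\le\sqrt2\,\mathbb E\sup_w\sum_i\langle\xi_i,\phi_i(w)\rangle,$$
where the $\epsilon_i$ and the entries of the $\xi_i$ are independent uniform signs.

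**(T3) Densities of sums** (Bobkov and Chistyakov, 2014). Let $\mathcal M(Y)$ be the essential supremum of the density of $Y$. For independent random vectors in $\mathbb R^D$,
$$\mathcal M\Big(\sum_jY_j\Big)^{-2/D}\ge\frac1e\sum_j\mathcal M(Y_j)^{-2/D}.$$

**(T4) Nets.** A point in a ball of radius $a$ in $\mathbb R^D$ can be encoded to accuracy $\zeta$ with $\lceil D\log_2(1+2a/\zeta)\rceil$ bits.

## 3 Optimal Communication for Trace-Norm Logistic Regression

### 3.1 Baseline Strategies

**Distributed Frank-Wolfe.** The curvature constant of (1) is $O(\mu^2)$. The gap-free analysis of DFW-Trace therefore calls for $O(\mu^2/\varepsilon)$ epochs, each with at most $O((\mu/\varepsilon)\log m)$ power iterations. Lanczos iterations reduce the latter to $O(\sqrt{\mu/\varepsilon}\log m)$ (Kuczyński and Woźniakowski, 1992; Jaggi, 2013).

**Sending a sample.** The workers can instead send $O(\mu^2/\varepsilon^2)$ random points, on which the master runs projected stochastic gradient descent (Nemirovski et al., 2009).

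*Table 1: Number of feature-length vectors exchanged, up to constants.*

| Method | Vectors | Rounds |
|---|---|---|
| DFW-Trace | $N\mu^3\varepsilon^{-2}\log m$ | $\mu^3\varepsilon^{-2}\log m$ |
| Frank-Wolfe with Lanczos | $N\mu^{5/2}\varepsilon^{-3/2}\log m$ | $\mu^{5/2}\varepsilon^{-3/2}\log m$ |
| Sending a sample | $\mu^2\varepsilon^{-2}$ | 1 |
| Algorithm 1 | $\Phi$, plus bits independent of $d$ | 2 |

### 3.2 Proposed Approach

Let $E_j$ be the span of the features of worker $j$. The *width* of a matrix $W$ is the least value of $\sum_j\dim Q_j$ over subspaces $Q_j\subseteq E_j$ whose sum contains the columns of $W$. It counts the local vectors from which $W$ can be assembled.

**Lemma 1 (Narrow solutions).** *Every dataset, however it is partitioned, admits an $\varepsilon$-optimal matrix of width $O(\Phi)$.*

The proof is in Appendix A.

**Algorithm.** The master cannot see which local vectors it needs, but it can find them from short sketches. Set $\eta=\varepsilon/(40\mu)$, $s=\lceil C\mu^2/\eta^2\rceil$ and $b=\lceil Cs/\eta^2\rceil$.

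> **Algorithm 1**
>
> 1. Using shared randomness, draw $s$ data points uniformly with replacement, renumbered $1,\dots,s$. Also draw a $b\times d$ matrix $\Pi$ with independent $\mathcal N(0,1/b)$ entries.
> 2. **Round 1.** The owner of point $i$ sends $y_i$ and the point $z_i$ nearest to $\Pi x_i$ in an $(\eta^2/\sqrt s)$-net of the ball of radius 2.
> 3. The master forms the features $\tilde x_i=(z_i,\eta e_i)\in\mathbb R^{b+s}$. For the data $(\tilde x_i,y_i)$, with the same owners, it finds an $\varepsilon/2$-optimal $\tilde W$ of width $O(\Phi)$.
> 4. Let $X$ and $\tilde X$ have columns $x_i$ and $\tilde x_i$. The master writes $\tilde W=\tilde XH\Gamma$, where $H$ has $O(\Phi)$ orthonormal columns, each supported on the points of one worker.
> 5. **Round 2.** The master sends each column $h$ of $H$ to its worker, who returns $Xh$. Both messages are rounded so that the total error is at most $\eta^2/\sqrt s$. The replies form the columns of a matrix $Y$.
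> 6. The master outputs $Y\Gamma$, scaled down to trace norm $\mu$ if necessary.

**Analysis.** Only Round 2 involves vectors of length $d$.

**Theorem 2 (Upper bound).** *Algorithm 1 returns an $\varepsilon$-optimal matrix with probability at least $0.9$. Its cost is*
$$O\big((d\,\Phi+\mu^{10}\varepsilon^{-6})\log(\mu/\varepsilon)+\mu^4\varepsilon^{-2}\log m\big)\ \text{bits}.$$

*Proof sketch.* The sample approximates $F$ uniformly over the feasible set. The linear map sending $\tilde x_i$ to $x_i$ is nearly a contraction and nearly preserves predictions, and Round 2 evaluates it on $\tilde W$. See Appendix B. ∎

### 3.3 Lower Bounds

**Theorem 3 (Any number of rounds).** *Let $k\ge2$ be an integer and let $R\ge10^6$. Suppose that*
$$k^3\le\mu^2/\varepsilon,\qquad 20\varepsilon R^2\le1,\qquad 6R\varepsilon k\sqrt N\le\mu,\qquad d\ge Ck(N+R^2).$$
*Then, for $m=k$ and suitable equal local sample sizes, every protocol costs at least $cNkd\log R$ bits. Consequently, for all $N$, we have $\mathsf B\ge c\,d\,\Phi$ whenever $d\ge C\Phi$.*

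*Proof sketch.* Each worker holds a Gaussian matrix, and the linear part of $F$ encodes their sum. Additional public points force every good solution to have $\Omega(k)$ significant singular directions. Each direction reveals the product of the sum with a known vector. By (T3), such products cost $\Omega(Nd\log R)$ bits apiece. See Appendix C. ∎

**Corollary 4 (Tightness).** *If $d\ge\mu^{10}\varepsilon^{-6}$, then*
$$c\,d\,\Phi\le\mathsf B\le C\,d\,\Phi\log(\mu/\varepsilon).$$
*If also $\mu,N\le1/\varepsilon$, then $\mathsf B=\Theta\big(Nd(\mu^2/\varepsilon)^{1/3}\log(1/\varepsilon)\big)$.*

*Proof.* In this range $d\ge C\Phi$. Since $m\le d$, the additive terms in Theorem 2 are $O(d\log(\mu/\varepsilon))$. This gives the first claim. For the second, apply Theorem 3 with $k=\lfloor(\mu^2/\varepsilon)^{1/3}\rfloor$ and $R=\varepsilon^{-1/6}/6$, and note that $\log(\mu/\varepsilon)\le2\log(1/\varepsilon)$. ∎

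**Theorem 5 (One round).** *Let $N=2$ and $d\ge C/\varepsilon$. For some $m=\Theta(1/\varepsilon)$ and suitable local sample sizes, every one-round protocol costs at least $cd/\varepsilon$ bits.*

The proof is in Appendix C.3. For fixed $\mu$ and large $d$, a second round thus lowers the cost for two workers from $\Omega(d/\varepsilon)$ to $O(d\varepsilon^{-1/3}\log(1/\varepsilon))$.

**Remark 1 (Number of classes).** The upper bound holds for every $m$, and its leading term does not involve $m$. The lower bounds use particular values of $m$, and we do not claim them for all values.

**Remark 2 (Dimension).** The threshold in Corollary 4 is far above the dimensions in the experiments of Zheng et al. The corollary identifies the best coefficient of $d$. It does not predict that Algorithm 1 would be faster on those datasets.

## 4 Related Work

Distributed trace norm minimization has also been studied by J. Wang et al. (2016) and Zhuo et al. (2020), who give upper bounds. Bellet et al. (2015) proved that the communication of a distributed Frank-Wolfe method is optimal for a class of $\ell_1$ and simplex problems. Corollary 4 shows that the known Frank-Wolfe guarantees for (1) are polynomially suboptimal in high dimension.

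The lower bounds of Arjevani and Shamir (2015) for accelerated rates restrict the form of the updates, and those of Simchowitz et al. (2018) count matrix-vector products. Korhonen and Alistarh (2021) allow arbitrary messages and obtain bounds of order $Nd$ times a logarithm. To our knowledge, no earlier bit lower bound for (1) grows polynomially in $1/\varepsilon$.

The closest precedent for Algorithm 1 is distributed PCA. Boutsidis et al. (2016) solve a sketched problem and then lift its solution, at a cost of $O(Nkd)$ words for rank $k$ plus a term independent of $d$. We borrow this pattern. Their lower bound requires all workers to learn the answer, and Ghadiri et al. (2024) study the case where only the master does. Acharya et al. (2019) combine sampling and random projections to learn Euclidean linear models with communication logarithmic in $d$. That predictor need not satisfy the norm constraint, whereas ours must. They also treat matrix models by sparsified mirror descent.

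Several steps in Appendix A adapt known ideas. Lemma 6 applies Maurey's sampling argument (Pisier, 1981) after removing the leading singular values, as Hutch++ does for trace estimation (Meyer et al., 2021). Random selection of singular triples appears in H. Wang et al. (2018). Huang et al. (2021) used it to obtain a $\sqrt N$ dependence for covariance sketches. Lemma 1 carries that dependence over to a nonlinear constrained objective, whose gradient changes with the solution.

## 5 Conclusion

For features of bounded norm and sufficiently large dimension, we determined the worst-case communication cost of trace-norm logistic regression, for every number of workers, up to one logarithmic factor. Two rounds attain it.

The main open question is the cost when $d$ lies between $\Phi$ and $\mu^{10}\varepsilon^{-6}$. There our lower bound applies, but the sketches may dominate the upper bound. We have also not settled the logarithmic factor when $\mu$ or $N$ exceeds $1/\varepsilon$, or treated multi-task least squares.

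## Appendix A: Proof of Lemma 1

We first bound the rank, and then construct narrow solutions in two ways.

**Lemma 6.** *Let $r$ be an integer with $r^2\ge4\mu$, and let $W$ be feasible. Some feasible $W'$ of rank at most $2r$ satisfies $F(W')\le F(W)+8\mu^2/r^3$.*

*Proof.* Write $W=W_r+U\Sigma V^\top$, where $W_r$ contains the $r$ leading singular triples. Then $\sigma:=\|\Sigma\|\le\mu/r$. With independent uniform sign vectors $\xi_t$, set
$$W'=W_r+\frac1r\sum_{t=1}^r(U\Sigma^{1/2}\xi_t)(V\Sigma^{1/2}\xi_t)^\top.$$
Each summand has trace norm $\operatorname{tr}\Sigma$, so $W'$ is feasible. Moreover, $\mathbb EW'=W$.

Fix a feature $x$ and a class $l$. Let $Z=\langle\xi_1,\Sigma^{1/2}U^\top x\rangle\langle\xi_1,\Sigma^{1/2}V^\top e_l\rangle$. Both coefficient vectors have squared norm at most $\sigma$. The Cauchy-Schwarz and Khintchine inequalities give $\mathbb E|Z|^j\le(2j-1)!!\,\sigma^j\le j!\,(2\sigma)^j$. Since $2\sigma/r\le1/2$,
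$$\mathbb Ee^{Z/r}\le1+\mathbb EZ/r+\sum_{j\ge2}(2\sigma/r)^j\le\exp(\mathbb EZ/r+8\sigma^2/r^2).$$
Hence $\delta_l=x^\top(W'-W)e_l$ has mean zero and satisfies $\mathbb Ee^{\delta_l}\le\exp(8\mu^2/r^3)$.

The loss at $(x,y)$ changes by $\log\sum_lp_le^{\delta_l}-\delta_y$, where $p$ is the softmax of $W^\top x$. By Jensen's inequality, its expected change is at most $8\mu^2/r^3$. Average over the data and fix the signs. ∎

Projecting the columns of a matrix onto $\sum_jE_j$ preserves its loss and increases neither its rank nor its trace norm. Every vector in that space is a sum of $N$ local vectors. Lemma 6 with $r=\lceil2(\mu^2/\varepsilon)^{1/3}\rceil$ therefore gives an $\varepsilon$-optimal matrix of width at most $2Nr$. This is the first term of (2).

For the other two terms, let $W^*=\sum_q\sigma_q^*u_q^*v_q^{*\top}$ be the SVD of a minimizer with columns in $\sum_jE_j$. Put $G=\nabla F(W^*)$. For any orthogonal projector $P$, with $P^\perp=I-P$, the matrix $PW^*$ is feasible and
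$$F(PW^*)\le F(W^*)-\langle G,P^\perp W^*\rangle+\frac1{2n}\sum_i\|W^{*\top}P^\perp x_i\|^2.\tag{3}$$
We choose local vectors so that the projector onto their span makes both error terms at most $\varepsilon/2$.

**The linear term.** Write $G=\sum_jG_j$, where $G_j$ is the contribution of worker $j$. Its columns lie in $E_j$, and $\sum_j\|G_j\|_*\le\sqrt2$. Set
$$\delta=\frac{\varepsilon}{6\mu},\qquad\theta=\max\Big\{\frac{2\delta}{\sqrt N},\frac{\delta^2}{\sqrt2}\Big\}.$$
Keep each singular triple $(\sigma,u,v)$ of each $G_j$ independently with probability $\pi=\min\{1,\sigma/\theta\}$. Let $\hat G$ be the sum of $\sigma uv^\top/\pi$ over the kept triples. Then
$$\mathbb E(\hat G-G)^\top(\hat G-G)=\sum\sigma(\theta-\sigma)_+vv^\top.$$
The vectors $v$ of one worker are orthonormal, so this matrix has norm at most $N\theta^2/4$. Its trace is at most $\sqrt2\theta$. By the choice of $\theta$, its norm is at most $\delta^2$.

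It follows that $\Delta=\sum_q\sigma_q^*\|(\hat G-G)v_q^*\|$ has expectation at most $\mu\delta$. The expected number of kept triples is at most $\sqrt2/\theta$. By Markov's inequality, some outcome has $\Delta\le\varepsilon/2$ and keeps at most
$$3\sqrt2/\theta=O(\min\{\mu\sqrt N/\varepsilon,\ \mu^2/\varepsilon^2\})$$
triples. Choose their left vectors. Whenever the range of $P$ contains them, $P^\perp\hat G=0$, and so $|\langle G,P^\perp W^*\rangle|\le\Delta\le\varepsilon/2$.

**The quadratic term.** Let $h=\lfloor\mu/\sqrt{N\varepsilon}\rfloor$. Add at most $Nh$ local vectors whose span contains the $h$ leading left singular vectors of $W^*$, or all of them if there are fewer. Now $\|P^\perp W^*\|_F^2\le\mu^2/(h+1)$.

While some point satisfies $\|W^{*\top}P^\perp x_i\|^2>\varepsilon$, add $x_i$. This lowers $\|P^\perp W^*\|_F^2$ by
$$\|W^{*\top}P^\perp x_i\|^2/\|P^\perp x_i\|^2>\varepsilon.$$
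The process stops after at most $\mu^2/((h+1)\varepsilon)$ additions. Both this number and $Nh$ are at most $\min\{\mu\sqrt{N/\varepsilon},\mu^2/\varepsilon\}$.

By (3), the final $PW^*$ is $\varepsilon$-optimal, and its width is $O(\min\{\mu\sqrt N/\varepsilon,\mu^2/\varepsilon^2\})$. ∎

## Appendix B: Proof of Theorem 2

Let $\hat F$ be the average loss on the sampled points, and $\tilde F$ the average loss on their sketches.

**Lemma 7.** $\mathbb E\sup_{\|W\|_*\le\mu}|\hat F(W)-F(W)|\le C\mu^2/\sqrt s$.

*Proof.* The label term is $-\langle W,xe_y^\top\rangle$. Since $\|W\|_F\le\mu$, its expected uniform deviation is at most $\mu/\sqrt s$.

The log-sum-exp term is invariant under permutations of the columns of $W$. We may therefore restrict to matrices whose $l$-th column has norm at most $\mu/\sqrt l$. Put $q=\lceil\mu^2\rceil$. All logits with $l>q$ then lie in $[-1,1]$. On the convex set of such logit vectors, $p_l\le e^2/(m-q)$ for $l>q$.

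Let $\Lambda$ be diagonal, with entries $1$ for $l\le q$ and $(m-q)^{-1/2}$ for $l>q$. Then $\|\Lambda^{-1}p\|^2\le1+e^2<9$. So log-sum-exp is 3-Lipschitz on this set for the norm $\|\Lambda z\|$.

Apply symmetrization and (T2), over a countable dense set of matrices. Each one-sided uniform deviation has expectation at most
$$\frac{6\sqrt2\,\mu}{s}\,\mathbb E\Big\|\sum_ix_i\xi_i^\top\Lambda\Big\|_F\le6\sqrt2\,\mu\sqrt{\frac{q+1}s}.$$
Both deviations are nonnegative, as $W=0$ shows, so their sum bounds the absolute deviation. ∎

By Lemma 7 and (T1), the following two events hold together with probability at least $0.9$:

- $|\hat F-F|\le\eta\mu$ on the feasible set;
- $|\langle\Pi u,\Pi v\rangle-\langle u,v\rangle|\le\eta\|u\|\|v\|$ for all $u,v$ in the column span of $X$.

Assume that they do. The $\tilde x_i$ are linearly independent. Define a linear map $L$ by $L\tilde x_i=x_i$, with $L=0$ on the orthogonal complement of their span.

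**Lemma 8.** *We have $\|L\|\le1+2\eta$, and $\|L^\top x_i-\tilde x_i\|\le4\eta$ for all $i$.*

*Proof.* Let $Z$ have columns $z_i$, and let $w=\tilde Xa$. Then $\|Za\|\le\|w\|$ and $\|a\|\le\|w\|/\eta$. Hence $\|Za-\Pi Xa\|\le\eta^2\|a\|\le\eta\|w\|$, which gives
$$\|Lw\|=\|Xa\|\le\frac{1+\eta}{\sqrt{1-\eta}}\|w\|\le(1+2\eta)\|w\|.$$
Next, $\langle w,\tilde x_i\rangle-\langle Lw,x_i\rangle$ equals
$$\eta^2a_i+\langle Za,z_i-\Pi x_i\rangle+\langle Za-\Pi Xa,\Pi x_i\rangle+\big(\langle\Pi Xa,\Pi x_i\rangle-\langle Xa,x_i\rangle\big).$$
Its absolute value is at most $(\eta+\eta^2+\eta\sqrt{1+\eta}+\eta(1+2\eta))\|w\|\le4\eta\|w\|$. Both $\tilde x_i$ and $L^\top x_i$ lie in the span of the sketches, so the claim follows. ∎

**Steps 3 and 4 are possible.** The sketches always have norm at most 3. Lemma 1 applies after dividing them by 3 and tripling the radius. Each resulting subspace $Q_j$ is the image under $\tilde X$ of a space of coefficient vectors supported on the points of worker $j$. Orthonormal bases of these spaces form $H$, which has at most $s$ columns.

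**Accuracy.** Let $\hat W$ minimize $\hat F$. The matrix $L^\top\hat W/(1+2\eta)$ is feasible for the sketched problem, and has the same predictions as $\hat W/(1+2\eta)$. Together with Lemma 8, this gives
$$\min\tilde F\le\min\hat F+2\sqrt2\,\eta\mu,\qquad\hat F(L\tilde W)\le\tilde F(\tilde W)+4\sqrt2\,\eta\mu.$$

All singular values of $\tilde XH$ are at least $\eta$, so $\|\Gamma\|_*\le\mu/\eta$. Also $\|Y-XH\|\le\eta^2$ and $L\tilde W=XH\Gamma$. Thus $\|Y\Gamma-L\tilde W\|_*\le\eta\mu$ and $\|Y\Gamma\|_*\le(1+3\eta)\mu$.

The output is therefore within $4\eta\mu$ of $L\tilde W$ in trace norm. Its excess loss for $F$ is at most $\varepsilon/2+(10\sqrt2+2)\eta\mu\le\varepsilon$.

**Cost.** We have $s=O(\mu^4/\varepsilon^2)$ and $b=O(\mu^6/\varepsilon^4)$. By (T4), Round 1 uses $O(sb\log(\mu/\varepsilon)+s\log m)$ bits.

In Round 2, the master rounds each $h$ to accuracy $\eta^2/(2s)$, and the worker rounds its reply to accuracy $\eta^2/(2\sqrt s)$. This meets the tolerance because $\|X\|\le\sqrt s$. The round uses $O((s^2+d\,\Phi)\log(\mu/\varepsilon))$ bits. ∎

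## Appendix C: Proofs of Theorems 3 and 5

### C.1 Two Lemmas

Take $m=k$ and $J=I-\mathbf 1\mathbf 1^\top/k$. Replacing $W$ by $WJ$ preserves the loss and feasibility, so we assume that outputs satisfy $W=WJ$. Write
$$\ell(z,y)=\log k-\langle Je_y,z\rangle+\psi(z),\qquad\psi(z)=\log\Big(\frac1k\sum_le^{z_l}\Big)-\frac1k\sum_lz_l.$$
We have $0\le\psi(z)\le\|z\|^2/2$. Let $\Psi(W)$ be the average of $\psi(W^\top x_i)$ over the data. For $R\ge10^6$, put $g=R\varepsilon/\mu$ and $\nu=\sqrt2(1+1/R)\le3/2$.

**Lemma 9 (Alignment).** *Suppose that $F(W)=\log k-g\langle M,W\rangle+\Psi(W)$ with $\|M\|\le\nu$. Suppose also that some feasible $W^\circ$ has $\Psi(W^\circ)\le\varepsilon$ and $\langle M,W^\circ\rangle\ge\mu\nu(1-4/R)$.*

*Then every $\varepsilon$-optimal $W$ has $\Psi(W)\le8\varepsilon$. Call a singular triple $(\sigma,u,v)$ of $W$ aligned if $\|Mv-\nu u\|^2\le96/R$. The singular values of the aligned triples sum to at least $\mu/2$.*

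*Proof.* Comparison with $W^\circ$ gives
$$\Psi(W)+g(\mu\nu-\langle M,W\rangle)\le2\varepsilon+4\nu\varepsilon\le8\varepsilon.$$
Both terms on the left are nonnegative. Hence $\Psi(W)\le8\varepsilon$ and $\langle M,W\rangle\ge\mu\nu-8\mu/R$. The latter implies $\|W\|_*\ge3\mu/4$. Moreover,
$$\sum\sigma\|Mv-\nu u\|^2\le2\nu(\nu\|W\|_*-\langle M,W\rangle)\le24\mu/R.$$
So the singular values of the unaligned triples sum to at most $\mu/4$. ∎

**Lemma 10 (Decoding).** *Let worker $j$ hold an independent standard Gaussian matrix $\Xi_j\in\mathbb R^{d_0\times k}$, and put $S=\sum_j\Xi_j/\sqrt{Nd_0}$. Consider a deterministic protocol in which the workers send at most $B$ bits. Let each transcript specify at most $K$ pairs $(V,T)$, where $V\in\mathbb R^{k\times h}$ has orthonormal columns. Then*
$$\Pr\big[\|SV-T\|_F^2\le\delta h\text{ for some listed pair}\big]\le K\,2^{B/N}(e^2\delta)^{d_0h/2}.$$

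*Proof.* Put $D=d_0h$. The inputs that produce a given transcript form a product set. Its probability is $p=\prod_jp_j$, where $p_j$ is the probability of the $j$-th factor.

Condition on the transcript and fix a listed pair. The matrices $\Xi_jV$ are independent, with densities at most $(2\pi)^{-D/2}/p_j$. By (T3) and the arithmetic-geometric mean inequality, $\sqrt{d_0}\,SV$ has density at most $(e/2\pi)^{D/2}p^{-1/N}$.

A ball of radius $\sqrt{\delta D}$ in $\mathbb R^D$ has volume at most $(2\pi e\delta)^{D/2}$. The conditional probability that this pair succeeds is thus at most $(e^2\delta)^{D/2}p^{-1/N}$. There are at most $2^B$ transcripts, so Hölder's inequality gives $\sum p^{1-1/N}\le2^{B/N}$. A union bound over the list finishes the proof. ∎

### C.2 Proof of Theorem 3

**The instance.** Let $d_0=d-k$, and take $\Xi_j$ and $S$ as in Lemma 10. Set
$$\tau^2=\varepsilon k^3/\mu^2\le1,\qquad\rho=6gk\sqrt N\le1.$$
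Worker $j$ holds two groups of $k2^k$ points.

- *Anchors.* For every $\xi\in\{\pm1\}^k$ and every label $l$, the feature $(\tau\xi/\sqrt k,\,0)$ with label $l$.
- *Signals.* For every $l$, $2^k$ copies of the feature $x_{jl}=\frac\rho3\big(e_l/\sqrt N,\ \Xi_je_l/\sqrt{d_0}\big)$ with label $l$.

Let $\mathcal G$ be the event that $\|[\Xi_1\cdots\Xi_N]\|\le2\sqrt{d_0}$ and all singular values of $S$ lie in $1\pm1/R$. By (T1) and the assumption on $d$, it has probability at least $0.99$.

On $\mathcal G$, the matrix of the $Nk$ distinct signals has squared norm at most $5\rho^2/9$. In particular, all features lie in the unit ball. Outside $\mathcal G$, a worker rescales any feature that is too long. We work on $\mathcal G$ until the last step.

The anchors contribute nothing to the linear part of $F$, because $\sum_lJe_l=0$. Summing over the signals gives
$$F(W)=\log k-g\langle M,W\rangle+\Psi(W),\qquad M=\begin{pmatrix}J\\SJ\end{pmatrix}.$$
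The matrix $M$ has $k-1$ nonzero singular values, all in $[\sqrt2(1-1/R),\nu]$.

**A comparison point.** Let $W^\circ=aM$ with $a=\mu/((k-1)\nu)\le\sqrt2\mu/k$. It is feasible, $\|W^\circ\|_F^2\le2\mu^2/k$, and
$$\langle M,W^\circ\rangle\ge\mu\nu\Big(\frac{1-1/R}{1+1/R}\Big)^2\ge\mu\nu(1-4/R).$$
On an anchor, the logits are $\pm a\tau/\sqrt k$ up to a common shift. Hoeffding's lemma gives $\psi\le a^2\tau^2/(2k)\le\varepsilon$. On the signals, the average of $\psi$ is at most
$$\frac1{2Nk}\cdot\frac{2\mu^2}k\cdot\frac{5\rho^2}9=20R^2\varepsilon^2\le\varepsilon.$$
Thus $\Psi(W^\circ)\le\varepsilon$, and Lemma 9 applies.

**Many triples are aligned.** Let $W$ be $\varepsilon$-optimal, with top $k\times k$ block $A$. The anchor logits $z=\tau A^\top\xi/\sqrt k$ sum to zero, so
$$\psi(z)+\psi(-z)=\log\Big(\frac1{k^2}\sum_{l,l'}\cosh(z_l-z_{l'})\Big)\ge\log\Big(1+\frac{\|z\|^2}k\Big).$$
For uniform $\xi$, we have $\mathbb E\|A^\top\xi\|^2=\|A\|_F^2$ and $\mathbb E\|A^\top\xi\|^4\le3\|A\|_F^4$. By the Paley-Zygmund inequality, $\|A^\top\xi\|^2\ge\|A\|_F^2/2$ with probability at least $1/12$.

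The anchors make up half of the data, so their average $\psi$ is at most $16\varepsilon$. Therefore
$$16\varepsilon\ge\frac1{24}\log\Big(1+\frac{\tau^2\|A\|_F^2}{2k^2}\Big).$$
Since $\varepsilon\le1/384$, this yields $\|A\|_F^2\le1536\mu^2/k$.

Split each left singular vector as $u=(u',u'')$, following the blocks of $M$. The right singular vectors are orthogonal to $\mathbf 1$, so $Mv=(v,Sv)$. An aligned triple therefore satisfies
$$\|u'\|\ge\frac{1-\sqrt{96/R}}\nu\ge\frac12,\qquad\|Sv-\nu u''\|^2\le\frac{96}R.\tag{4}$$
As $\|A\|_F^2=\sum\sigma^2\|u'\|^2$, the squared singular values of the aligned triples sum to at most $6144\mu^2/k$. The values themselves sum to at least $\mu/2$. By Cauchy-Schwarz, there are at least $h=\lceil k/24576\rceil$ aligned triples.

**Counting bits.** Fix the shared randomness so that, with probability at least $1/2$, the event $\mathcal G$ holds and the output is $\varepsilon$-optimal. For every set of $h$ singular triples of the output, list the matrices $V$ and $T$ with columns $v$ and $\nu u''$. The list has at most $2^k$ entries. By (4) and Lemma 10,
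$$\frac12\le2^k\,2^{B/N}(96e^2/R)^{d_0h/2}.$$
Since $96e^2\le\sqrt R$ and $d_0\ge d/2$ is large,
$$B\ge N\Big(\frac{d_0h}4\log_2R-k-1\Big)\ge cNkd\log R.$$

**The bound in terms of $\Phi$.** Take $R=10^6$, and give data to only
$$N'=\min\{N,\lfloor(\mu/(12R\varepsilon))^2\rfloor\}$$
workers. Choose
$$k=\Big\lfloor\min\Big\{\Big(\frac{\mu^2}\varepsilon\Big)^{1/3},\ \frac{\mu}{6R\varepsilon\sqrt{N'}}\Big\}\Big\rfloor.$$
For small $\varepsilon$, we have $k\ge2$ and $c\Phi\le N'k\le\Phi$. All hypotheses then hold with $N'$ in place of $N$ when $d\ge C\Phi$, and the bound is $\Omega(d\,\Phi)$. ∎

### C.3 Proof of Theorem 5

Take $R=10^8$, and let $k$ be the largest multiple of 8 with $4kR^2\varepsilon\le1$. Put $\rho=4kg\le1/R$ and $d_0=d-1$. Let $S$ be a $d_0\times k$ matrix with independent $\mathcal N(0,1/d_0)$ entries. By (T1), its singular values lie in $1\pm1/R$ with probability at least $0.99$. We work on this event, and rescale long features outside it as before.

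Worker 1 holds the feature $(0,\rho Se_l/2)$ with label $l$, for each $l\le k$. Worker 2 has an index $i\le k/2$. It holds $k/2$ copies of $(\rho/(\sqrt2k),0)$ with label $2i-1$, and $k/2$ copies of the opposite feature with label $2i$. With $w_i=(e_{2i-1}-e_{2i})/\sqrt2$,
$$F(W)=\log k-g\langle M,W\rangle+\Psi(W),\qquad M=\begin{pmatrix}w_i^\top\\SJ\end{pmatrix},\qquad\|M\|\le\nu.$$

The matrix $W^\circ=\mu Mw_iw_i^\top/\nu$ is feasible and satisfies $\langle M,W^\circ\rangle\ge\mu\nu(1-4/R)$. The matrix of all $2k$ features has norm at most $\rho$, so
$$\Psi(W^\circ)\le\frac{\mu^2\rho^2}{4k}=4kR^2\varepsilon^2\le\varepsilon.$$
By Lemma 9, every $\varepsilon$-optimal output has an aligned triple $(\sigma,u,v)$. For this triple,
$$\langle w_i,v\rangle^2=\|Mv\|^2-\|Sv\|^2\ge\big(\nu-\sqrt{96/R}\big)^2-\nu^2/2\ge1-30/\sqrt R.$$
After possibly changing the signs of both $u$ and $v$, we get $\|v-w_i\|^2\le60/\sqrt R$. If $u''$ is the lower block of $u$, then $\|Sw_i-\nu u''\|^2\le100/\sqrt R=0.01$.

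Fix the shared randomness so that the success probability, averaged over $S$ and a uniform $i$, is at least $0.65$. Here success includes the event on the singular values of $S$. With probability at least $1/2$ over $S$, at least a quarter of the indices succeed, that is, at least $h=k/8$ of them.

In a one-round protocol, the message of worker 1 does not depend on $i$. It therefore determines the output for every $i$. List every set of $h$ indices, together with a choice of one signed singular triple from each of their outputs. Take the corresponding $w_i$ as the columns of $V$, and the corresponding $\nu u''$ as the columns of $T$. This gives at most $(4k)^k$ pairs.

Lemma 10, applied to worker 1 alone with $\delta=0.01$, yields
$$\frac12\le(4k)^k\,2^B\,10^{-d_0k/16}.$$
Since $d\ge Ck$, we conclude that $B=\Omega(dk)=\Omega(d/\varepsilon)$. ∎
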